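# Large Deviations of the Maximum Eigenvalue in Noncentral Wishart Matrices with an Arbitrary Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X=A+G$, where $A$ is a deterministic $M\times N$ matrix of any rank, $M\ge N$, and $G$ has independent standard Gaussian entries, real ($\beta=1$) or complex ($\beta=2$). We determine the exponential order of the probability $P$ that all eigenvalues of $X^\dagger X$ lie below a barrier $t$. The exponent $\Psi$ is obtained from three algebraic equations and one quadrature, whatever the spectrum of $A$. With $L=\log(2+M+\|A\|+1/t)$ and absolute constants, we prove that $\log P=-\Psi+O(L)$ for $\beta=2$, and that $\log P=-\Psi/2+O(L+\sqrt{L\Psi})$ for $\beta=1$. We also find the mean of $X$ under the constraint. At a regular spectral edge, with $M$ comparable to $N$, the result matches the cubic Tracy–Widom tail.

## I. Introduction

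A table of data is often modelled as $X=A+G$, where the $M\times N$ matrix $A$ carries a pattern and $G$ is noise. We take $G$ to have density proportional to $\exp[-\frac\beta2\operatorname{tr}G^\dagger G]$, so that $W=X^\dagger X$ is a noncentral Wishart matrix. By transposition we may assume $M\ge N$. Principal components analysis (PCA), in the form of Roy's largest root test [1] with known noise covariance, reports a pattern when $\lambda_{\max}(W)$ exceeds a threshold $t$. It reports nothing with probability
$$P(A,t)=\mathrm{Prob}[\lambda_{\max}(W)\le t].\tag{1}$$
Geometrically, (1) is the Gaussian measure of an arbitrary translate of an operator norm ball.

Vivo, Majumdar and Bohigas [2] studied (1) in order to assess the efficiency of PCA. They computed its exponential order for $A=0$ by the Coulomb gas method of Dean and Majumdar [3]. Rigorous treatments of that case are in [4, 5]. When $A=0$, however, there is nothing to detect. How likely is PCA to miss a pattern that is really there?

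For $A\ne0$ the eigenvalues no longer form a Coulomb gas, because their density contains a hypergeometric function of two matrix arguments [6]. The limiting spectrum is known [7], and so are the Tracy–Widom fluctuations at a regular edge [8]. Explicit approximations to the power of Roy's test [9] concern signals of rank one. Explicit large deviation results for deformed matrices concern outliers and the right tail, at speed $N$ [10–12].

At speed $N^2$, the closest work is that of Guionnet and Huang [13], which extends [14, 15] to rectangular matrices. It expresses rates as infima over paths of measures. Such problems must in general be solved numerically (see [16] for the Hermitian case). We know of no explicit exponent for (1) when $A$ is a general matrix of rank comparable to $N$.

We show here that three scalar unknowns suffice for every $A$. They give an exponent $\Psi$ such that
$$\log P(A,t)=-\tfrac\beta2\,\Psi\,(1+o(1))\quad\text{whenever}\quad \Psi\gg\log(2+M+\|A\|+1/t).\tag{2}$$
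Nothing is assumed about the rank of $A$, its singular values, or the ratio $M/N$.

The proof starts from the heat equation satisfied by (1). Its Hamilton–Jacobi limit goes back to Matytsin [14]. We solve that limit equation with a hard barrier, using a rational curve of degree three. Algebraic solutions of external field problems appear in [17, 18], and our variation formula is of the kind used in Whitham theory [19]. We then show that the curve exists for all parameters, and that it solves the exact equation accurately enough for the maximum principle to apply.

Section II states the results. Section III constructs the exponent, and Section IV compares it with the probability. Section V treats the case $A=0$, the edge and the constrained mean, and Section VI concludes. The Appendix proves that the three equations have a unique solution.

## II. Noncentral Wishart Matrices: Preliminaries and Results

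Let $a=(a_1,\dots,a_N)$ be the eigenvalues of $A^\dagger A$, and put $a_j=0$ for $N<j\le M$. Set $\nu=M-N$ and $\theta=\beta/2$. Unmarked sums run over $j\le N$. Constants $C$ are absolute unless stated otherwise.

### A. The unconstrained edge

Define
$$Q_0(z)=1+\sum_{j\le M}\frac1{z-a_j},\qquad \tilde Q_0(z)=1+\sum_{j\le N}\frac1{z-a_j},\qquad \lambda_0=zQ_0\tilde Q_0 .\tag{3}$$
On $(\max a_j,\infty)$ the function $\lambda_0$ is strictly convex and tends to infinity at both ends. Let $r_0$ be its minimizer and let $t_+=\lambda_0(r_0)$. This is the upper edge of the spectrum predicted in [7]. Put
$$\Omega=\{(a,t):a\in[0,\infty)^N,\ 0<t<t_+(a)\}.$$

### B. The exponent

For $r,u,v>0$, the map
$$\varphi(z)=z\Big(1+\frac u{r-z}\Big)\Big(1+\frac v{r-z}\Big)\tag{4}$$
is an increasing bijection from $[0,r)$ to $[0,\infty)$. Let $z_j\in[0,r)$ solve $\varphi(z_j)=a_j$, and put
$$c_j=\frac{1+v/(r-z_j)}{\varphi'(z_j)},\qquad d_j=\frac{1+u/(r-z_j)}{\varphi'(z_j)},$$
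$$Q(z)=1+\sum_{j\le M}\frac{c_j}{z-z_j},\qquad \tilde Q(z)=1+\sum_{j\le N}\frac{d_j}{z-z_j},\qquad \lambda=zQ\tilde Q.\tag{5}$$
The three equations for $(r,u,v)$ are
$$v+\sum_{j\le M}c_j=M,\qquad u+\sum_{j\le N}d_j=N,\qquad \lambda(r)=t.\tag{6}$$

**Proposition 1.** *For $(a,t)\in\Omega$, the system (6) has exactly one solution in $(0,\infty)^3$, and it is real analytic in $(a,t)$. As $(a,t)$ tends to a point where $t=t_+$, we have $(r,u,v)\to(r_0,0,0)$.*

Define the pressure on the barrier and the exponent by
$$\Pi(a,t)=\tfrac12\,ruv\,\lambda''(r),\qquad \Psi(a,t)=\int_t^{t_+}\Pi(a,t')\,\frac{dt'}{t'} .\tag{7}$$
For $t\ge t_+$ set $\Pi=\Psi=0$.

**Theorem 2.** *Let $M\ge N\ge1$, let $A$ be any $M\times N$ matrix (real if $\beta=1$), and let $t>0$. Put $L=\log(2+M+\|A\|+1/t)$. Then*
$$\Big|\log P(A,t)+\frac\beta2\Psi(a,t)\Big|\le C\mathcal R,\qquad \mathcal R=\begin{cases}L,&\beta=2,\\ L+\sqrt{L\Psi},&\beta=1.\end{cases}\tag{8}$$

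By (4)–(7), the ratio $\Psi/N^2$ depends only on $M/N$, on $t/N$ and on the empirical distribution of the $a_j/N$. It is the left rate function at speed $N^2$. If $M/N$, $\|A\|^2/N$ and $N/t$ are bounded, then $\Psi=O(N^2)$ by (15) below. The error in (8) is then $O(\log N)$ for complex data and $O(N\sqrt{\log N})$ for real data.

**Corollary 3.** *Suppose that $M\le\Gamma N$, $\|A\|^2\le\Gamma N$ and $r_0-\|A\|^2\ge N/\Gamma$, for a fixed $\Gamma$. Put*
$$\ell^3=\tfrac12 r_0^2\,\lambda_0''(r_0)\,\big(Q_0(r_0)+\tilde Q_0(r_0)\big)^2,\qquad t=t_+-\chi\ell.\tag{9}$$
*Then $\Psi=\frac{\chi^3}{12}\big(1+O_\Gamma(\chi N^{-2/3})\big)$ for $0\le\chi\le c_\Gamma N^{2/3}$. Consequently $\log P=-\frac{\beta}{24}\chi^3(1+o(1))$ for $(\log N)^{1/3}\ll\chi\ll N^{2/3}$.*

Thus the cubic onset of the rate function, which marks the third-order transition [20], persists at a regular edge in the presence of a signal.

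**Corollary 4.** *Let $A=\sum_j\sqrt{a_j}\,e_jf_j^\dagger$ be a singular value decomposition. Let $U_j=\partial\Psi/\partial a_j$, which on $\Omega$ is given explicitly by (18). Then, in Frobenius norm,*
$$\Big\|\,\mathbb E[X\mid\lambda_{\max}\le t]-\sum_j\sqrt{a_j}\,(1-U_j)\,e_jf_j^\dagger\Big\|_F^2\le C\mathcal R .$$

## III. The Rational Curve and the Exponent

Up to and including Lemma 7, $(r,u,v)$ is any positive solution of (6), and Proposition 1 is not used.

### A. The curve

Write $w=r-z$, $x=1/w$, $x_j=1/(r-z_j)$, $\sigma=u+v$, $q=uv$ and $g=r\sigma-q$. Then
$$\varphi=z-\sigma+gx+rqx^2,\qquad \varphi'=1+gx^2+2rqx^3.\tag{10}$$
Put
$$\kappa_j=\frac{(1+ux_j)(1+vx_j)}{\varphi'(z_j)}\in(0,1],\qquad \rho_j=z_j\kappa_j=\frac{a_j}{\varphi'(z_j)}.$$
Thus $c_j=\kappa_j/(1+ux_j)$ and $d_j=\kappa_j/(1+vx_j)$ lie in $(0,1)$, and $\kappa_j=1$ if $a_j=0$. The first two equations of (6) give
$$uQ(r)=v\tilde Q(r)=\sigma-\sum_j(1-\kappa_j)=:m,\qquad 0<m\le\sigma\le2M.\tag{11}$$
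With $b=rm$, the third equation reads $b^2=rqt$.

Define $p=z(1+ux)Q$ and $\tilde p=z(1+vx)\tilde Q$, so that $p\tilde p=\lambda\varphi$. Their poles and their expansions at infinity show that
$$p=\tilde p+\nu=z-\sigma+M+bx+\sum_j\frac{\rho_j}{z-z_j}.\tag{12}$$
In particular, $p=\varphi+M+O(1/z)$ at infinity.

**Lemma 5.** *We have $\lambda'(r)=0$, and $\lambda'(z)\ne0$ for $|z|>r$.*

*Proof.* Consider $p\,d\varphi/\varphi=Q\varphi'\,dz/(1+vx)$. Its residues on $[0,r)$ add up to $M$, and its residue at infinity is $-M$. At $z=r+v$ we have $\tilde p=0$, so the residue there is $\nu$. This also holds when $u=v$, which forces $\nu=0$. The residue at $r$ is therefore $-\nu$.

Since $\varphi$ has a double pole at $r$, it follows that $(p+\tilde p)\,d\varphi/\varphi$ has no residue there. But
$$(p+\tilde p)\frac{d\varphi}\varphi=4\,dp+\frac{\nu^2\,dp}{p\tilde p}-(p+\tilde p)\frac{d\lambda}\lambda ,$$
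and the first two terms have no residue at $r$. Hence $\lambda'(r)=0$.

Next, $\lambda(z)=z+\text{const}+T(z)$, where
$$T(z)=\sum_j\frac{(c_j+d_j)z_j}{z-z_j}+\sum_{i\le M,\,j\le N}c_id_j\Big[\frac1{z-z_j}+\frac{z_i}{(z-z_i)(z-z_j)}\Big].\tag{13}$$
This is a series in $1/z$ with nonnegative coefficients. So $|T'(z)|<-T'(r)=1$ for $|z|>r$. ∎

The identity $-T'(r)=1$ gives the inequalities that will control the errors:
$$\sum_j(c_j+d_j)z_jx_j^2\le1,\qquad \sum_j\frac{a_jx_j^2}{\varphi'(z_j)^2}=\sum_jc_jd_jz_jx_j^2\le1.\tag{14}$$
We also have
$$\sqrt t-2\sqrt M\le\sqrt r\le\sqrt t,\quad \sqrt{t_+}\le\|A\|+2\sqrt M,\quad 0<\Pi\le\tfrac32\big(MN+\sqrt{MNt}\,\|A\|\big).\tag{15}$$

To prove (15), let $z_*=\max z_j$ and $x_*=\max x_j$. By convexity, $t$ is the minimum of $\lambda$ on $(z_*,\infty)$, where $z\le\lambda(z)\le z(1+M/(z-z_*))^2$. Taking $\sqrt z=\sqrt{z_*}+\sqrt M$ gives the first bound. The same argument for $\lambda_0$ gives the second.

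For the third, each term of (13) has second derivative at $r$ at most $3x_*$ times the modulus of its first derivative. Hence $\Pi\le\frac32rqx_*=\frac32q(1+z_*x_*)$. Now use $q\le MN$, $z_*\le t$ and $qz_*x_*^2\le\|A\|^2$.

### B. The force on the signal

Near $[0,r)$ we may use $\alpha=\varphi(z)$ as a coordinate. Let $S(\alpha)=\sum_j(\alpha-a_j)^{-1}$, and define
$$V(\alpha)=\alpha+\nu+\alpha S(\alpha)-p,\qquad U(\alpha)=V(\alpha)/\alpha.\tag{16}$$
The poles cancel, so $V$ is analytic near $[0,\infty)$, jointly with the parameters. If $a_1,\dots,a_N>0$, then $p(0)=\nu$ and $V(0)=0$. By continuity $V(0)=0$ always, so $U$ is analytic too.

Put $n_j=g+rq(x+2x_j)$ and
$$\Delta_j=\frac{\varphi(z)-\varphi(z_j)}{z-z_j}=1+xx_j\big(g+rq(x+x_j)\big).$$
Since $\varphi'(z_j)-\Delta_j=-xx_j^2n_j(z-z_j)$, equations (12) and (16) give
$$\alpha-V=z-\sigma+bx+\sum_j\rho_jx_j\,\frac{xx_jn_j}{\Delta_j}.\tag{17}$$
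Equivalently, $V/x=g-b+rqx-\sum_j\rho_jx_j^2n_j/\Delta_j$. This vanishes at $x=1/r$, where $\Delta_j=(1+ux_j)(1+vx_j)$. Subtracting its value at that point and dividing, we find
$$U=\frac{x^2}{(1+ux)(1+vx)}\Bigg[q\Big(1-\sum_j\frac{\rho_jx_j^2}{\Delta_j}\Big)+\sum_j\frac{r\rho_jx_j^3(\sigma+2qx_j)\big(\sigma+q(x+x_j)\big)}{(1+ux_j)(1+vx_j)\,\Delta_j}\Bigg].\tag{18}$$

**Lemma 6.** *For $z\in[0,r)$ we have $U>0$, $\;|U'(\alpha)|\le4xU/\varphi'(z)$, and*
$$|\alpha-V-z-bx|\le C(M+\sqrt{Mr}).\tag{19}$$

*Proof.* Here $x,x_j\ge1/r$, so $g+rqx$ and $g+rqx_j$ are positive. It follows that
$$0\le x\partial_x\Delta_j\le2\Delta_j,\qquad 0<xx_jn_j<2\Delta_j.$$
In particular $\Delta_j\ge(1+ux_j)(1+vx_j)$, so $\kappa_j/\Delta_j\le\min(c_j,d_j)$. By (14), $\sum_j\rho_jx_j^2/\Delta_j\le\frac12$.

The first term in the square bracket of (18) is therefore positive, as is each summand of the second sum. For each of these, and for the prefactor, $|x\partial_x\log(\cdot)|\le2$. Hence $|x\partial_xU|\le4U$. The bound on $U'$ follows from $dx/d\alpha=x^2/\varphi'$.

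Finally, (14) and the Cauchy–Schwarz inequality give
$$\sum_j\rho_jx_j=\sum_jc_jz_jx_j(1+ux_j)\le\sqrt{Nr}+u.$$
Together with (17), this proves (19). ∎

### C. Variation of the parameters

Let $\delta$ be a variation of $(r,u,v,a,t)$ that preserves (6) to first order. Consider the rational differential
$$\omega=\frac{\delta p\,d\varphi-\delta\varphi\,dp}{\varphi}.$$
It equals $d\varphi/\varphi$ times the variation of $p$ at fixed $\varphi$.

**Lemma 7.** *We have*
$$\omega=\Big[\sum_j\frac{\delta a_j}{\varphi'(z_j)(z-z_j)^2}+\frac{b\,\delta t}{t\,(z-r)^2}\Big]dz.\tag{20}$$

*Proof.* The defects in the identities $p-\tilde p=\nu$ and $(p-\varphi)(\infty)=M$ are linear in the defects of (6). So both identities persist to first order. The second shows that $\omega$ is regular at infinity. The first, together with $p\tilde p=\lambda\varphi$, gives
$$\omega=(\delta\lambda\,dp-\delta p\,d\lambda)/\lambda.$$
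Since $\lambda>0$ on $[r,\infty)$, the differential is regular at $r+u$ and $r+v$. Since $\lambda'(r)=0$, it has at most a double pole at $r$, with coefficient $b\,\delta t/t$.

Near $[0,r)$, (16) gives
$$\omega=\Big[\sum_j\frac{\delta a_j}{(\alpha-a_j)^2}-\delta U(\alpha)\Big]d\alpha .\tag{21}$$
This has the polar parts displayed in (20), with no residues. There are no other poles, so the residue at $r$ vanishes as well. A rational differential is determined by its polar parts. ∎

From now on we use Proposition 1. Write $U_j=U(a_j)$ and $V_j=V(a_j)$, and let $\{\varphi,z\}$ denote the Schwarzian derivative.

**Lemma 8.** *The function $\Psi$ is $C^1$ in $(a,t)$ and $C^2$ in $a$, and these derivatives vanish outside $\Omega$. On $\Omega$ it is analytic, with*
$$\partial_{a_j}\Psi=U_j,\qquad \partial^2_{a_j}\Psi=U'(a_j)+B_j,\qquad B_j=\frac{\{\varphi,z_j\}}{6\varphi'(z_j)^2}.$$

*Proof.* Comparing (20) with (21), we obtain, at fixed $\alpha$,
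$$t\,\partial_tU=-\frac{bx^2}{\varphi'(z)},\qquad \partial_{a_j}U=\frac1{(\alpha-a_j)^2}-\frac1{\varphi'(z)\varphi'(z_j)(z-z_j)^2}.$$
The last expression tends to $B_j$ as $z\to z_j$.

At $z=r$, use the local coordinate $\varphi^{-1/2}$. By Lemma 5,
$$p\tilde p=t\varphi+\Pi+O(\varphi^{-1/2}).$$
Vary this at fixed $\varphi$, with $\delta t=0$. Since $p+\tilde p\sim2bx$ and $d\varphi/\varphi\sim2x\,dz$, the value of $\omega/dz$ at $r$ is $\delta\Pi/b$. Then (20) yields
$$\partial_{a_j}\Pi=\frac{bx_j^2}{\varphi'(z_j)}=-t\,\partial_tU_j.$$

As $(a,t)$ approaches the boundary $t=t_+$, we have $u,v,b\to0$, and $\varphi$ tends to the identity on a complex neighbourhood of $[0,\max a_j]$. So $\Pi$, the $U_j$ and their $a$-derivatives tend to zero, and extend continuously by zero. Differentiating (7) under the integral sign proves the lemma. ∎

### D. The Hamilton–Jacobi identity

**Lemma 9.** *Put $K=\sum_ja_jU_j^2$. On $\Omega$,*
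$$\Pi-\sum_jV_j+K=\nu\sum_jU_j+\sum_{i,j}\frac{V_i-V_j}{a_i-a_j},\tag{22}$$
*where the quotient means $V'(a_i)$ if $a_i=a_j$.*

*Proof.* By continuity we may take $a_1,\dots,a_N$ positive and distinct. Put $k=p-\varphi$. Since $k(k-\nu)/\varphi=\lambda-2p+\nu+\varphi$, the three differentials
$$\Big[\frac{k^3/3-\nu k^2/2}{\varphi^2}+\frac{k(k-\nu)}{2\varphi}\Big]d\varphi,\qquad \frac{k(k-\nu)}{\varphi}\,d\Big(k+\frac\varphi2\Big),\qquad \lambda\,d\Big(p-\frac\varphi2\Big)$$
differ by exact differentials. They therefore have the same residues.

The third has poles only at $z_1,\dots,z_N$, $r$ and $\infty$. By Lemma 5, its residue at $r$ is $\frac12\operatorname{Res}_r\varphi\,d\lambda=\Pi$. The second shows that the residue at infinity is $-MN/2$.

At the $z_j$ use the first form, with $k=\nu+\alpha S-V$. The part independent of $V$ is rational in $\alpha$. By the second form, it has no residue at $0$ and residue $-MN/2$ at infinity, so its residues at the $a_j$ add up to $MN/2$. The other singular terms are
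$$\big(\alpha U^2S-\nu US-VS^2-VS\big)\,d\alpha.$$
Their residues add up to
$$K-\nu\sum_jU_j-\sum_{i,j}\frac{V_i-V_j}{a_i-a_j}-\sum_jV_j.$$
The sum of all residues is zero, which is (22). ∎

## IV. Comparison Along the Heat Flow

Fix $R=\sqrt t$ and let
$$F(A,s)=\theta^{-1}\log\mathrm{Prob}\big[\|A+\sqrt s\,G\|\le R\big].$$
In the real coordinates of $A$, the heat equation reads
$$\mathcal H[F]:=\partial_sF-\tfrac14|\nabla F|^2-\tfrac1{4\theta}\nabla^2F=0.\tag{23}$$
We compare $F$ with multiples of $\Psi_R(A,s)=\Psi(a/s,R^2/s)$.

### A. The defect in the equation

For a smooth symmetric function $f$ of the eigenvalues of $A^\dagger A$, one has $\frac14|\nabla f|^2=\sum_ia_if_i^2$ and
$$\frac{\nabla^2f}{4\theta}=\sum_i\Big(\frac{a_if_{ii}}\theta+(\nu+1)f_i\Big)+\sum_{i\ne j}\frac{a_if_i-a_jf_j}{a_i-a_j}.$$
This is the generator of the Wishart eigenvalue process [21]. Lemmas 8 and 9 therefore give, for any constant $h$,
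$$s\,\mathcal H[-h\Psi_R]=h\,\mathcal E-h(h-1)K,\qquad \mathcal E=\sum_ja_j\Big[\Big(\frac1\theta-1\Big)U'(a_j)+\frac{B_j}\theta\Big].\tag{24}$$
The right side is evaluated at the rescaled point $(a/s,R^2/s)$. Outside $\Omega$, the function $\Psi_R$ vanishes to second order in $A$ and to first order in $s$, so (24) holds with $\mathcal E=K=0$.

**Lemma 10.** *We have $|\mathcal E|\le C+4(\theta^{-1}-1)\sqrt K$.*

*Proof.* For $x\ge1/r$, (10) gives $\varphi'\ge1+r\sigma x^2+rqx^3$. It follows that $|\varphi''|\le Cx\varphi'$ and $|\varphi'''|\le Cx^2\varphi'$, so $|\{\varphi,z\}|\le Cx^2$. By (14), $\sum_ja_j|B_j|\le C$. By Lemma 6 and (14),
$$\sum_ja_j|U'(a_j)|\le4\sum_j\sqrt{a_j}\,U_j\cdot\frac{\sqrt{a_j}\,x_j}{\varphi'(z_j)}\le4\sqrt K.\qquad∎$$

### B. Small times and large signals

Let $D_R(A)=\sum_j(\sqrt{a_j}-R)_+^2$. This is the squared Frobenius distance from $A$ to the operator norm ball of radius $R$.

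**Lemma 11.** *There is an absolute constant $C_0$ such that, if $\gamma=C_0M\sqrt s\le R$, then*
$$-\frac{D_{R-\gamma}}s-2\log2\le F\le-\frac{D_R}s,\qquad \frac{D_{R+\gamma}}s\le\Psi_R\le\frac{D_{R-\gamma}}s.\tag{25}$$

*Proof.* By scaling, take $s=1$. The upper bound on $F$ follows by enclosing the ball in a half-space. For the lower bound, let $A'$ be the projection of $A$ on the ball of radius $R-\gamma$. Symmetry and Jensen's inequality give
$$\mathrm{Prob}[\|A-A'+G\|\le\gamma]\ge e^{-\theta\|A-A'\|_F^2}\,\mathrm{Prob}[\|G\|\le\gamma].$$
The last probability is at least $\frac12$, because $\mathbb E\|G\|_F^2=MN$.

For $\Psi$, put $y_j=\sqrt{a_j}$. We claim that
$$\tfrac12\,\partial_{y_j}\Psi=y_j-R+O(\sqrt M)\qquad\text{if }y_j\ge R-2\sqrt M.\tag{26}$$
Outside $\Omega$ this is clear, since there $y_j\le\sqrt{t_+}\le R$.

Inside $\Omega$, put $\eta=\sqrt{M/r}$, which is small when $C_0$ is large. By (15), $R=\sqrt r\,(1+O(\eta))$. The numbers $Q(r)$ and $\tilde Q(r)$ are at least 1 and have product $t/r$. So (11) gives $u,v=m(1+O(\eta))$, and
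$$y_j=\sqrt{z_j}\,(1+mx_j)(1+O(\eta)).$$
If $r-z_j\ge\eta r$, then $mx_j\le2\eta$, and the hypothesis on $y_j$ forces $r-z_j=O(\eta r)$. Thus $z_j=r(1+O(\eta))$ in every case. By (19),
$$a_j-V_j=r(1+mx_j)(1+O(\eta))=Ry_j(1+O(\eta)).$$
Since $\frac12\partial_{y_j}\Psi=V_j/y_j$, this proves (26).

By (15), $\Psi$ vanishes once each $y_j$ is replaced by $\min(y_j,R-2\sqrt M)$. Integrate (26) from that point, using also $\partial_{y_j}\Psi\ge0$. This gives the bounds on $\Psi_R$. ∎

We also need the behaviour as $A\to\infty$, with $M,N,R$ fixed. Uniformly for $s$ in compact subsets of $(0,\infty)$,
$$-F\sim\Psi_R\sim\|A\|_F^2/s.\tag{27}$$
For $F$, this follows from the half-space and Jensen bounds just used, now with $A'=0$ and radius $R$.

For $\Psi$, note that $bx\le4M$ if $z\le r/2$. If $z\ge r/2$, then $bx=\sqrt{rqt}\,x\le\sqrt{2t\alpha}$. Hence (19) gives $\partial_{a_j}\Psi=1+O(a_j^{-1/2})$ for $a_j\ge1$, uniformly in the other coordinates and for bounded $t$. Integration yields (27).

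### C. Proof of Theorem 2

Fix $\varepsilon\in(0,\frac12]$. Choose $s_0\in(0,1)$ such that $\gamma=C_0M\sqrt{s_0}\le R/4$. Put
$$f_+=-(1-\varepsilon)\Psi_{R+\gamma},\qquad f_-=-(1+\varepsilon)\Psi_{R-2\gamma}-2\log2 .$$
By Lemma 11 and $\Psi\ge0$, we have $f_-\le F\le f_+$ at $s=s_0$, for every $A$. By (24) and Lemma 10,
$$s\,\mathcal H[f_+]>-J,\qquad s\,\mathcal H[f_-]<J,$$
where $J=C$ for $\beta=2$ and $J=C/\varepsilon$ for $\beta=1$.

Suppose that $F-f_+-J\log(s/s_0)$ is positive somewhere in $s_0\le s\le1$. By (27), it attains its maximum, at a point with $s>s_0$. At that point
$$\nabla F=\nabla f_+,\qquad \nabla^2F\le\nabla^2f_+,\qquad \partial_sF\ge\partial_sf_++J/s.$$
Hence $\mathcal H[F]\ge\mathcal H[f_+]+J/s>0$, contradicting (23). The same argument applies to a negative minimum of $F-f_-+J\log(s/s_0)$. Therefore, at $s=1$,
$$f_--J\log(1/s_0)\le F\le f_++J\log(1/s_0).\tag{28}$$

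Now fix the given matrix $A$. For $R'\ge R/2$, (15) gives
$$|\partial_{R'}\Psi(a,R'^2)|=2\Pi/R'\le6M^2/R+3M\|A\|.$$
Take $s_0=e^{-C_1L}$, with $C_1$ a large absolute constant. Then $\gamma\le R/4$, and the shifts of the barrier in $f_\pm$ change $\Psi$ by at most 1. So (28) becomes
$$|F(A,1)+\Psi|\le\varepsilon\Psi+CJL.$$
For $\beta=2$, let $\varepsilon\to0$. For $\beta=1$, take $\varepsilon=\min(\frac12,\sqrt{L/\Psi})$. ∎

## V. Special Cases and Consequences

### A. The case $A=0$

Put $c=M-v$ and $d=N-u$. Then $\lambda=z+c+d+cd/z$, so
$$r=\sqrt{cd},\qquad \sqrt t=\sqrt c+\sqrt d,\qquad \Pi=uv.$$
Equations (6) give $v/u=\sqrt{c/d}$. This is the stationarity condition for the log-concave problem
$$\Pi(0,t)=\max\big\{(M-\xi^2)(N-\xi'^2):\ \xi+\xi'=\sqrt t,\ 0\le\xi\le\sqrt M,\ 0\le\xi'\le\sqrt N\big\}.$$
For $M=N$ and $t=\zeta N<4N$, we get $\Pi=(N-t/4)^2$ and
$$\frac{\Psi}{N^2}=2\log2-\log\zeta+\frac\zeta2-\frac{\zeta^2}{32}-\frac32 .$$
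This is the rate function of [2]. At $\zeta=1$ it gives their coefficient $\beta(\log2-33/64)$.

### B. The edge: proof of Corollary 3

Constants here depend on $\Gamma$. The hypotheses give $r_0\asymp N$, $\lambda_0''\asymp1/N$ near $r_0$, and $\ell\asymp N^{1/3}$. Decrease $t$ from $t_+$, for as long as $\eta=\sigma/N$ is below a small constant and $|r-r_0|\le N/(4\Gamma)$.

In this range $z_j=a_j+O(\eta N)$ and $c_j,d_j=1+O(\eta)$. So $\lambda-\lambda_0=O(\eta N)$ on the disc $|z-r|\le N/(2\Gamma)$. Since $\lambda'(r)=0$, it follows that $r-r_0=O(\eta N)$.

On the boundary circle of this disc, (10) and (18) give
$$\varphi=z-\sigma+\frac{r\sigma}{r-z}+O(\eta^2N),\qquad V=O(\eta^2N).$$
By (16) and $p\tilde p=\lambda\varphi$, we have $\lambda(z)=\lambda_0(\varphi(z))+O(\eta^2N)$ there. Averaging over the circle gives
$$t=\lambda_0(r)-\sigma\lambda_0'(r)-r\sigma\lambda_0''(r)+O(\eta^2N)=t_+-r_0\lambda_0''(r_0)\,\sigma\,(1+O(\eta)).$$
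By continuity, the range considered therefore contains $0<t_+-t\le cN$, and in it $\eta\asymp(t_+-t)/N$.

By (11), $q=\sigma^2Q\tilde Q/(Q+\tilde Q)^2$, with $Q$ and $\tilde Q$ evaluated at $r$. Substituting in (7), we find
$$\frac{\Pi}{t}=\frac{(t_+-t)^2}{4\ell^3}\,(1+O(\eta)).$$
Integration gives the formula for $\Psi$, and Theorem 2 gives the formula for $P$. ∎

### C. The constrained mean: proof of Corollary 4

By invariance, take $A$ diagonal with entries $y\in\mathbb R^N$, and put $s=1$. Then
$$\mathbb E[X\mid\lambda_{\max}\le t]=A+\tfrac12\nabla F,$$
and $\nabla F$ is real and diagonal. The function $-F$ is convex by Prékopa's theorem on marginals of log-concave functions [22]. The function $F+|y|^2$ is convex because it is a rescaled log-Laplace transform.

Now multiply $M$, $N$ and $t$ by an integer $n$, and replace each $y_j$ by $n$ copies of $\sqrt n\,y_j$. This multiplies both $\Psi$ and $|y|^2$ by $n^2$. Letting $n\to\infty$ in Theorem 2 shows that $\Psi$ and $|y|^2-\Psi$ are convex in $y$. So $\nabla F$ and $\nabla\Psi$ are 2-Lipschitz. Since $\Psi\ge0$, the function $\sqrt\Psi$ is 1-Lipschitz.

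By (15), $\mathcal R\le e^{CL}$. Hence, on the ball of radius $\sqrt{\mathcal R}$ about $y$, the error in (8) remains $O(\mathcal R)$. Taylor's formula on that ball gives $|\nabla(F+\Psi)(y)|\le C\sqrt{\mathcal R}$. Finally, $\frac12\partial_{y_j}\Psi=y_jU_j$. ∎

## VI. Conclusions

For white Gaussian noise and any deterministic signal, the exponent of the probability that PCA reports nothing is given by (6) and (7). The result holds at finite size, and for complex data it determines the probability up to a factor polynomial in $M$, $\|A\|$ and $1/t$. The dimensions enter the error only through a logarithm because the edge condition $\lambda'(r)=0$ bounds the total defect in the heat equation.

We do not know whether the factor $L$ can be replaced by a function of $\Psi$ alone. We have also not treated Roy's test with an estimated noise covariance, where the same heat equation holds with a different initial condition.
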